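# SYNCHRONIZATION OR THREE DIMENSIONS: LOSS EXPONENTS OF NOISY RECURRENT PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The causal state is the smallest summary of the past that predicts the future, and recurrent noise has been proposed as a way to make a network keep this summary and nothing else. We determine how well such a network can predict. We allow every time-invariant recurrence whose state lies in a fixed compact smooth set of dimension $k$ and receives Gaussian noise of size $\sigma$ at each step, and we study its stationary excess cross entropy as $\sigma\to0$. Consider an ergodic process with finitely many causal states, at least two. If some finite sequence of observations reveals the state with certainty, so that the process is *synchronizing*, storing the causal state attains the optimal loss exponent, of order $\sigma^{-2}$. Otherwise every recurrence with a bounded number of stored values has loss bounded away from zero, and the optimal loss is
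$$e^{-\Theta(1/\sigma)}\ \ (k=1),\qquad e^{-\Theta(1/(\sigma\log(1/\sigma))^{2})}\ \ (k=2),\qquad e^{-\Theta(1/\sigma^{2})}\ \ (k\ge3).$$
In this case an accurate predictor must also store its confidence, and its confidence levels obey the geometry of Whitney's counterexample to Sard's theorem. The planar rate rests on a sharp geometric bound: $n$ points with $\|z_i-z_j\|^2\ge|i-j|$ need diameter of order $\sqrt n\log n$ in the plane. Finally, for next-word prediction of a stationary ergodic finite-alphabet process that is not i.i.d., the optimal exponent has order $\sigma^{-2}$ exactly when the causal states are finitely many and either the process is synchronizing or $k\ge3$.

## 1 INTRODUCTION

A recurrent predictor compresses a growing history into a state of fixed size. With a perfect memory, it should keep the *causal state*, the class of all histories that induce the same law on the future (Crutchfield & Young, 1989; Shalizi & Crutchfield, 2001). This state updates recursively, and nothing else in the past improves a forecast.

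*Action-free Causal State Inference* (Anonymous, 2027) learns this state by training a bounded recurrence to predict while Gaussian noise is added to its memory. The intention is that prediction protects the causal state and noise erases the rest. That paper proves that a noise-free network can represent the causal state and that a uniformly contracting noisy network forgets. It leaves open how small the loss of a noisy recurrence can be, and whether the causal state is what the recurrence should store to get there.

A two-state example shows the difficulty. A hidden lamp is on or off. With probability $1/2$ the agent sees the switch being toggled. Otherwise it sees a binary reward, which equals one with probability $2/3$ if the lamp is on and $1/3$ if it is off. The causal state is one bit, and a perfect memory tracks it forever. A noisy memory eventually flips the bit, and no later observation proves that this has happened. The predictor must detect its mistake statistically, and it must hold the evidence in the same noisy memory.

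We show that the cost of holding this evidence is a geometric quantity, and we find its order in every dimension. The results concern time-invariant recurrences in the stationary regime, with the process and the memory set fixed as $\sigma\to0$.

- **The optimal loss.** For every finite causal-state machine and every smooth memory set, we determine the order of the optimal loss exponent. Without synchronization it has three regimes, for dimension one, dimension two and all higher dimensions (Theorem 1). For next-word prediction, this identifies all ergodic processes that admit the full Gaussian rate (Corollary 1).
- **What an accurate predictor must contain.** On a non-synchronizing machine, any recurrence with loss $R$ uses $\Omega(\log(1/R))$ distinct states, subject to a geometric constraint at every scale (Theorem 2). No architecture, continuity or contraction is assumed.
- **Sharp geometry and a matching predictor.** We find how many such states fit in each dimension, including the squared logarithm in the plane (Theorem 3). We then build a predictor that attains the resulting order (Theorem 4).

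## 2 FORMULATION AND THEORY OF NOISY CAUSAL-STATE MEMORY

Observations, called *words*, lie in a finite alphabet $\mathcal W$. A *machine* has a finite set $\mathcal C$ of $N\ge2$ causal states. In state $S_t=s$ it emits $w_{t+1}\sim p(\cdot\mid s)$ and moves to $\delta(s,w_{t+1})$, where $\delta(s,w)$ is defined when $p(w\mid s)>0$. Its transition graph is strongly connected, and distinct states give distinct laws to the future. It is *synchronizing* if some word sequence is possible from at least one state and sends all states from which it is possible to the same state. Travers & Crutchfield (2011a) call such machines exact. The lamp is not synchronizing, because every word permutes its two states.

A *predictor* consists of Borel maps $f:\mathbb R^d\times\mathcal W\to\mathcal X$ and $q:\mathbb R^d\to\Delta(\mathcal W)$, where the *memory set* $\mathcal X$ is a compact subset of the closed unit ball of $\mathbb R^d$. It runs as
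$$x_t=f(h_{t-1},w_t),\qquad h_t=x_t+\sigma\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,I_d), \tag{1}$$
with independent noise, and it outputs $q(h_t)$. We call $x_t$ the *stored state* and $h_t$ its *reading*. The map $f$ may also use fresh private randomness. Both maps may depend on $\sigma$, but not on $t$.

The recursion has a unique stationary regime (Appendix B.1). In that regime we measure the excess cross entropy against a target $m:\mathcal C\to\Delta(\mathcal W)$, and its best exponent:
$$R(f,q)=\mathbb E\,\mathrm{KL}\big(m(S_t)\,\|\,q(h_t)\big),\qquad \mathcal E(\sigma)=-\log\inf_{f,q}R(f,q).$$

**Assumption 1 (Target).** If $p(\cdot\mid s)\ne p(\cdot\mid s')$, then $m(s)\neq m(s')$.

We assume this throughout. It holds for the next-word law. It also holds for the discounted occupancy $m_\gamma$ of Anonymous (2027) for all but finitely many $\gamma$, since $m_\gamma(s)$ is rational in $\gamma$ and equals $p(\cdot\mid s)$ at $\gamma=0$. Under this assumption, the loss has the same exponent as the tracking error $P_{\rm e}=\min_g\mathbb P(g(h_t)\ne S_t)$.

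**Lemma 1 (Prediction is state tracking).** *Every predictor has $R\ge cP_{\rm e}$, where $c>0$ depends only on the machine and target. If a guess $g(h_t)$ errs with probability at most $\eta\le1/2$, some read-out has excess loss at most $2\eta+\eta\log(|\mathcal W|/\eta)$.*

**The optimal loss.** We say that $\mathcal X$ is *smooth of dimension* $k\ge1$ if it contains a bi-Lipschitz image of $[0,1]^k$ and is covered by the images of finitely many $C^2$ maps $[0,1]^k\to\mathbb R^d$. Balls and cubes have $k=d$, and spheres have $k=d-1$. A smooth arc or ring has $k=1$, and a smooth torus surface has $k=2$, whatever the ambient dimension. We write $\asymp$ for equality up to positive constant factors.

**Theorem 1 (Loss exponents).** *Fix a machine, a target and a smooth memory set of dimension $k$, and let $\sigma\to0$.*

(i) *If the machine is synchronizing, then $\mathcal E(\sigma)=(\Delta_N^2/8+o(1))\,\sigma^{-2}$, where $\Delta_N$ is the largest possible minimum distance among $N$ points of $\mathcal X$. A predictor with one stored value per causal state attains this exponent.*

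(ii) *If the machine is not synchronizing, then*
$$\mathcal E(\sigma)\asymp\begin{cases}\sigma^{-1},&k=1,\\ \sigma^{-2}/\log^2(1/\sigma),&k=2,\\ \sigma^{-2},&k\ge3.\end{cases}$$

Part (i) combines synchronization with standard Gaussian detection and serves as the baseline. Part (ii) is the main result. Its proof has three steps, which are Theorems 2, 3 and 4.

**Confidence must be stored.** A non-synchronizing machine has pairs of states that no observation merges or rules out. The readings of an accurate predictor span a wide range of likelihood ratios between the members of such a pair. In the stationary regime, each level of that range must be sustained against the noise, and this constrains where the stored states can lie.

**Theorem 2 (Structure of accurate predictors).** *For a non-synchronizing machine and a target there are $c,C>0$, and for each $d$ a threshold $\sigma_0>0$, with the following property. If $\sigma\le\sigma_0$ and a predictor with any memory set has excess loss $R$, there are $n\ge c\log(1/R)-C$ points $\bar x_i$ in the support of its stored state, and readings $\bar h_i$ with $\|\bar h_i\|\le7$, such that*
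$$\langle \bar x_i-\bar x_j,\ \bar h_i-\bar h_j\rangle\ \ge\ \sigma^2|i-j|\qquad(1\le i,j\le n). \tag{2}$$

**How much confidence fits.** Call $z_1,\dots,z_n$ a *ladder* if
$$\|z_i-z_j\|^2\ge|i-j|\quad\text{for all } i,j.$$
By Equation (2), the points $(\bar x_i+\bar h_i)/2\sigma$ form a ladder. When $\mathcal X$ is smooth of dimension $k$, a fixed fraction of the pairs gives a ladder in $\mathbb R^k$ of diameter $O(1/\sigma)$ (Appendix B.6). Let $L_k(r)$ be the greatest length of a ladder of diameter at most $r$ in $\mathbb R^k$.

**Theorem 3 (Length of ladders).** *As $r\to\infty$, we have $L_1(r)\asymp r$, $\ L_2(r)\asymp r^2/\log^2r$, and $L_k(r)\asymp r^2$ for $k\ge3$.*

On the line, the constraint between nearby points decides the answer. From dimension three on, the constraint between the two ends does. In the plane every scale contributes, which produces the logarithm.

**Beyond finite machines.** For a general stationary process, take the target to be the law of the next word given the whole past. We say that the process has infinitely many causal states if the law of its causal state is not concentrated on a finite set.

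**Proposition 1 (Finiteness is necessary).** *For next-word prediction of a stationary process with infinitely many causal states, every fixed memory set has $\mathcal E(\sigma)=o(\sigma^{-2})$.*

**Corollary 1 (Classification).** *Consider next-word prediction of a stationary ergodic finite-alphabet process that is not i.i.d., with a smooth memory set of dimension $k$. Then $\mathcal E(\sigma)\asymp\sigma^{-2}$ if and only if the process has finitely many causal states and either its machine is synchronizing or $k\ge3$.*

## 3 THE LADDER PREDICTOR

The predictor that matches Theorem 2 keeps a guess of the causal state, checks it against the words, and records the outcome in a counter placed on a ladder.

**A guess and a vote.** There are a block length $T$ and a *vote* $\Gamma:\mathcal W^T\to\mathcal C$ that names the state at the end of a block with probability at least $19/20$, from every starting state (Appendix B.5). The predictor has a *register* that holds a guess $g$ and the list of words read in the current block. The number $r$ of register values does not depend on $\sigma$. On reading $w$, the predictor appends it to the list and replaces $g$ by $\delta(g,w)$, leaving $g$ unchanged if this is undefined.

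**A counter.** The predictor also holds a number $j\in\{1,\dots,n\}$. When the list reaches length $T$, it computes the vote, empties the list and applies one of three rules.

1. If the vote equals $g$, it sets $j\leftarrow\min(j+1,n)$.
2. If the vote differs from $g$ and $j>1$, it sets $j\leftarrow j-1$.
3. If the vote differs from $g$ and $j=1$, it replaces $g$ by the vote.

**Placement in memory.** Suppose that $\sigma z_1,\dots,\sigma z_L\in\mathcal X$ for a ladder $(z_i)$. Fix a large integer $B$ and put $n=\lfloor L/(2Br)\rfloor$. Register value $a\in\{0,\dots,r-1\}$ with counter $j$ is stored as
$$v(a,j)=\sigma z_{B(2an+j)},$$
and each reading is decoded to the nearest such point. The register is then misread with probability exponentially small in $n$. The counter may be misread at a constant rate, but an error of size $i$ has probability exponentially small in $|i|$, and the votes outweigh such errors.

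**Theorem 4 (Ladders suffice).** *For every machine and target there are $c,C>0$ such that the following holds. If $\mathcal X$ contains $\sigma$ times a ladder of length $L$, some predictor with at most $L$ stored values has excess loss at most $Ce^{-cL}$. The same bound holds at every time $t\ge CL$, from any initial reading and any initial causal state.*

## 4 CONSEQUENCES

**Can the recurrence store the causal state alone?** On a synchronizing machine it can, by Theorem 1(i). This covers episodic streams with a visible reset to a fixed state. On every other machine the answer is no.

**Corollary 2 (Finite code books).** *On a non-synchronizing machine and for $0<\sigma\le\sigma_0$, a predictor with $M$ stored values has excess loss at least $e^{-CM}$, where $C$ depends only on the machine and target.*

For the lamp, a two-valued memory therefore keeps a fixed loss however weak the noise is. With $k\ge3$, attaining the optimal order takes $\Omega(\sigma^{-2})$ stored values, and $O(\sigma^{-2})$ suffice. The extra values are needed inside the recurrence. A read-out that is not fed back can still have only $N$ values.

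**Is uniform contraction a good way to forget?** Theorem 1(ii) of Anonymous (2027) assumes that every composition of $K$ maps $h\mapsto f(h,w_i)+c_i$, with arbitrary words and offsets, is $\rho$-Lipschitz for some $\rho<1$. Without synchronization, this hypothesis rules out exponentially small loss in every dimension.

**Proposition 2 (Cost of contraction).** *Fix $K$, $\rho\in(0,1)$, a non-synchronizing machine and a target. There are $c,C>0$ such that every deterministic $f$ satisfying this hypothesis has excess loss at least $c\sigma^{C}$ for $\sigma\le1$.*

**Does the effect require very long runs?** From a correct initial memory it does, because an $N$-point code takes exponentially long to make its first error. From an arbitrary initial memory it does not. The stationary loss is an average, over initial conditions, of the loss at any given time. Together with Theorem 4, this shows that the orders in Theorem 1(ii) also describe the optimal loss from the worst initial condition at any time $t\ge C\sigma^{-2}$.

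## 5 CONCLUSION AND LIMITATIONS

A noisy recurrence has to repair its state as well as update it. On a synchronizing machine the words make the repair, and the causal state is enough. On every other finite machine, vanishing loss requires a growing number of additional states, and a fixed smooth memory reaches the full Gaussian rate only if it has at least three dimensions.

**Limitations.** Theorem 1(ii) gives the order of the exponent and leaves its leading constant open. The constants depend on the machine and the memory set. The results describe optimal predictors evaluated with noise, and they do not say what gradient descent finds or how a network behaves once its noise is switched off. The lower bounds use time invariance and do not cover a predictor with an external clock (compare Cover, 1969). Theorem 2 counts states and gives no lower bound on Shannon redundancy, since most of those states may be visited rarely.

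## A RELATED WORK

**Causal states and synchronization.** Equation (1), the occupancy target and the question of minimality under noise come from Anonymous (2027). Travers & Crutchfield (2011a;b) show that an observer with perfect memory learns the state exponentially fast on both exact and nonexact machines. Theorem 1 shows that memory noise separates the two classes. Feng & Meng (2026) bound the number of noise-free states needed for recursive prediction and generation.

**Noise in recurrent computation.** Maass & Sontag (1999) show that, on worst-case inputs, networks with Gaussian noise recognize only languages decided by a bounded suffix. Our inputs are random, so the state can be repaired statistically. Polyanskiy & Wu (2016) quantify information loss along a chain of Gaussian channels that receives no fresh evidence. Chung et al. (2026) show that exact affine trackers cannot correct state-separating errors. Zhang & Xu (2026) show that finitely many predictive states admit exact correction basins while a continuum does not. Gaussian noise eventually leaves any such basin, and we determine the cost of recovering afterwards.

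**Inference with finite memory.** The closest earlier result is that of Hellman & Cover (1970), surveyed by Berg et al. (2024). For two i.i.d. hypotheses with bounded likelihood ratio, the best time-invariant test with $M$ noise-free states has error $e^{-\Theta(M)}$. We take two ideas from that work: the saturating counter, and the observation that stationary likelihood ratios cannot have large gaps. Corollary 2 is the analogue of their bound for machines. Their bound is vacuous for a continuum of states, and Theorem 2 replaces the count by a geometric constraint.

**Critical values.** A ladder is a discrete version of a set on which a function changes although its derivative vanishes. Our recursive construction follows the idea of Whitney (1935). Besicovitch & Schoenberg (1961) study the critical Hölder exponent two on planar arcs, and Bourgain et al. (2013) prove a planar Sard theorem under Sobolev regularity. We know of no earlier statement of the sharp planar rate in Theorem 3, and we prove it in full. The passage from Equation (2) to midpoints is the change of variables of Minty (1962).

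## B PROOFS

The letters $c,C$ denote positive constants that may change between lines and do not depend on $\sigma$ or on the predictor. We write $\varphi$ for the density of $\mathcal N(0,\sigma^2I_d)$, $Q$ for the standard normal tail, and $p_{\min}$ for the least positive emission probability.

### B.1 Preliminaries and state tracking (Lemma 1)

**The stationary regime.** The laws $\mathcal N(x,\sigma^2I)$ with $\|x\|\le1$ all dominate $\beta\nu$, for some $\beta>0$ and probability measure $\nu$. We may therefore generate each reading by tossing an independent coin and, with probability $\beta$, drawing it from $\nu$ regardless of $x_t$. The memory is then a function of the words and auxiliary randomness since the last such draw. For any stationary word process, this gives a unique stationary regime, to which the memory couples from any start.

**Overlap.** The *overlap* $\|\mu\wedge\nu\|$ of two finite measures is the total mass of their minimum. We use four standard facts.

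- Applying one Markov kernel to both measures cannot decrease the overlap.
- The overlap of two mixtures with the same weights is at least the average overlap of their components.
- For every event $A$, the overlap is at most $\mu(A)+\nu(A^c)$.
- The overlap of $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ is $2Q(\|x-x'\|/2\sigma)$.

Given probability measures $\nu_1,\dots,\nu_M$ on $\mathcal X$, draw one point from each independently. Some two points lie within $\Delta_M$ of each other, so some fixed pair $i\ne j$ does so with probability at least $M^{-2}$. For that pair,
$$\|(\nu_i*\varphi)\wedge(\nu_j*\varphi)\|\ge2M^{-2}Q(\Delta_M/2\sigma). \tag{3}$$

*Proof of Lemma 1.* Let $a_s$ be the density of $h_t$ on the event $S_t=s$. Then $P_{\rm e}=\int(\sum_sa_s-\max_sa_s)$, so
$$\max_{s\ne s'}\|a_s\wedge a_{s'}\|\le P_{\rm e}\le N^2\max_{s\ne s'}\|a_s\wedge a_{s'}\|. \tag{4}$$
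Take a maximizing pair $s,s'$ and a shortest word sequence $uw$, with last word $w$, whose probabilities from $s$ and $s'$ differ. Then $u$ has the same positive probability from both states. It leads them to states $r,r'$ with different next-word laws, so $m(r)\ne m(r')$.

Reading $u$ applies the same kernel to the memory in both cases. Stationarity therefore gives $\|a_r\wedge a_{r'}\|\ge\mathbb P(u\mid s)P_{\rm e}/N^2$. By Pinsker's inequality, every distribution $q$ satisfies
$$\mathrm{KL}(m(r)\|q)+\mathrm{KL}(m(r')\|q)\ge\tfrac14\|m(r)-m(r')\|_1^2.$$
Integrating against $a_r\wedge a_{r'}$ proves $R\ge cP_{\rm e}$.

For the second claim, output $(1-\eta)\,m(g(h))+\eta\,\mathrm{Unif}(\mathcal W)$. The divergence is at most $-\log(1-\eta)\le2\eta$ when the guess is right, and at most $\log(|\mathcal W|/\eta)$ otherwise. □

### B.2 Twin states

**Lemma 2.** *A non-synchronizing machine has a nonempty set $\mathcal Y$ of pairs $(s_0,s_1)$ of distinct states such that the two members of each pair allow the same words, and $\mathcal Y$ is closed and strongly connected under the componentwise update by allowed words.*

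*Proof.* For a set $A$ of states, let $Au$ be the set reached by the sequence $u$ from those states of $A$ that allow it. Choose $A=\mathcal Cu$ nonempty and of least size. Since the machine is not synchronizing, $|A|\ge2$.

For every $v$, the set $Av=\mathcal Cuv$ is empty or has at least $|A|$ elements. Hence $v$ is allowed from no state of $A$, or it is allowed from all of them and acts injectively. Every pair reachable from two distinct states of $A$ thus has distinct members that allow the same words. Take a closed strongly connected class of these pairs. □

For $a\in\{0,1\}$, let $\mathbb P_a$ be the stationary law under which a pair $Y_t\in\mathcal Y$ and the predictor both read words emitted by member $a$ of $Y_t$. Both pair chains are irreducible, so each pair has probability at least some $\kappa>0$ under both laws. Member $a$, the words and the memory form a stationary copy of the original system. An optimal guess $g$ therefore satisfies
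$$\mathbb P_a\big(g(h_t)\ne\text{member } a\text{ of }Y_t\big)=P_{\rm e},\qquad a=0,1. \tag{5}$$
Put $\ell=\max(1,\log(1/p_{\min}))$. For every pair and allowed word, $e^{-\ell}\le p(w\mid s_1)/p(w\mid s_0)\le e^\ell$.

### B.3 Structure of accurate predictors (Theorem 2)

*Proof.* If $P_{\rm e}>\kappa/4$, Lemma 1 makes the claim vacuous for large $C$. So assume $P_{\rm e}\le\kappa/4$, and take $\sigma\le1$ so small that $\mathbb P(\sigma\|\varepsilon_t\|>1)\le\kappa/4$.

Let $\pi_a^y$ be the law of $x_t$ under $\mathbb P_a$ restricted to $\{Y_t=y\}$, a measure of mass at least $\kappa$. Define
$$p_a^y=\pi_a^y*\varphi,\qquad \psi^y=\log(p_1^y/p_0^y),\qquad \Lambda=\log\frac{\kappa}{2P_{\rm e}}.$$
The gradient of $\psi^y$ is $\sigma^{-2}$ times a difference of two posterior means of $x_t$. Hence $\|\nabla\psi^y\|\le2/\sigma^2$.

*Step 1 (every level occurs).* Fix $y=(s_0,s_1)$. By Equation (5), the event $\{Y_t=y,\ \|h_t\|\le2,\ g(h_t)=s_1\}$ has probability at least $\kappa/2$ under $\mathbb P_1$ and at most $P_{\rm e}$ under $\mathbb P_0$. So $\psi^y\ge\Lambda$ somewhere in the ball of radius two. By symmetry, $\psi^y\le-\Lambda$ somewhere in that ball. By continuity, $\psi^y$ takes every value $\theta\in[-\Lambda,\Lambda]$ there.

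*Step 2 (balance at one level).* Fix such a $\theta$. Put $\lambda^y=(e^\theta\pi_0^y)\wedge\pi_1^y$, and define three functions of $(y,h)$:
$$A=\lambda^y*\varphi,\qquad U=\min(e^\theta p_0^y,\ p_1^y),\qquad W=\sum_w\min\big(e^\theta p_0^y\,p(w\mid s_0),\ p_1^y\,p(w\mid s_1)\big).$$
Integrals below include the sum over $y$.

The overlap of $e^\theta\mathbb P_0$ and $\mathbb P_1$ on $(Y_t,h_t,w_{t+1})$ is $\int W$. Under both laws, the same kernel maps this triple to $(Y_{t+1},x_{t+1})$. By stationarity, the overlap on the latter is $\sum_y\|\lambda^y\|=\int A$. Therefore $\int A\ge\int W$.

Let $\mathcal B=\{(y,h):|\psi^y(h)-\theta|\le\ell\}$. Everywhere we have $A\le U$ and $W\ge e^{-\ell}U$. Outside $\mathcal B$, one word cannot change which term of the minimum is smaller, so $W=U\ge A$ there. It follows that
$$\int_{\mathcal B}A\ \ge\ \int_{\mathcal B}W\ \ge\ e^{-\ell}\int_{\mathcal B}U. \tag{6}$$

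*Step 3 (a bounded reading at each level).* By Step 1 and the gradient bound, $\mathcal B$ contains, for some $y$, a ball of radius $\sigma^2/2$ whose centre has norm at most two. Every point of this ball is within distance four of all of $\mathcal X$. On it,
$$U\ge e^{-\ell}p_1^y\ge e^{-\ell}\kappa(2\pi\sigma^2)^{-d/2}e^{-8/\sigma^2}.$$
Thus $\int_{\mathcal B}U\ge c_d\,\sigma^de^{-8/\sigma^2}$. Since $A\le p_1^y$, we also have
$$\int_{\|h\|>7}A\le\mathbb P(\sigma\|\varepsilon_t\|>6)\le2^{d/2}e^{-9/\sigma^2}.$$
Choose $\sigma_0$, independently of $\theta$ and the predictor, so that the last quantity is less than $\frac12e^{-\ell}\int_{\mathcal B}U$. Equation (6) then gives a point $(y,h)\in\mathcal B$ with $\|h\|\le7$ and $A\ge\frac12e^{-\ell}U$. At this point, with $b=2e^{2\ell}$,
$$A(y,h)\ge b^{-1}\max\big(e^\theta p_0^y(h),\ p_1^y(h)\big).$$
Define the probability measure $\nu(dx)=\varphi(h-x)\lambda^y(dx)/A(y,h)$. Since $A\le U$ everywhere, for every $h'$ we obtain
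$$\int\frac{\varphi(h'-x)}{\varphi(h-x)}\,\nu(dx)=\frac{A(y,h')}{A(y,h)}\le b\min_{a\in\{0,1\}}\frac{p_a^y(h')}{p_a^y(h)}. \tag{7}$$

*Step 4 (choosing stored states).* Apply Step 3 at levels in $[-\Lambda,\Lambda]$ spaced by
$$\tau=1+\log16+2\ell+2\log b,$$
and keep those that yield the most frequent pair $y$. This leaves $n\ge2\Lambda/(\tau N^2)$ readings $\bar h_i$ with measures $\nu_i$, listed by increasing level. Dropping $y$ from the notation,
$$\psi(\bar h_j)-\psi(\bar h_i)\ge\tau(j-i)-2\ell\qquad(i<j).$$

Fix $i$. By Equation (7) and Markov's inequality, the bound
$$\frac{\varphi(\bar h_j-x)}{\varphi(\bar h_i-x)}\le4^{|i-j|}\,b\min_a\frac{p_a(\bar h_j)}{p_a(\bar h_i)} \tag{8}$$
fails for some $j\neq i$ with $\nu_i$-probability at most $2\sum_{l\ge1}4^{-l}=2/3$. We can thus choose $\bar x_i$ that satisfies it for all $j\ne i$. We can choose it in the support of the stored state, because $\nu_i\ll\pi_1^y$.

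*Step 5 (comparing two levels).* Let $i<j$. Multiply Equation (8) for $\bar x_i$, using $a=0$, by its counterpart for $\bar x_j$, using $a=1$. The squared norms in the Gaussian densities cancel, leaving
$$\exp\Big(-\frac{\langle\bar x_i-\bar x_j,\bar h_i-\bar h_j\rangle}{\sigma^2}\Big)\le16^{j-i}\,b^2\,e^{\psi(\bar h_i)-\psi(\bar h_j)}\le e^{-(j-i)}.$$
This is Equation (2). Finally, Lemma 1 gives $\Lambda\ge\log(1/R)-C$. □

### B.4 Length of ladders (Theorem 3)

*Proof.* On the line, ladder points are at least one apart, and $z_i=i$ is a ladder. Hence $L_1(r)\asymp r$. In every dimension, the two endpoints give $L_k(r)\le r^2+1$.

**Constructions.** Let $k\in\{2,3\}$, and suppose that a ladder of length $2^{kj}$ lies in a cube of side $s_j$, starting from $s_0=0$. Place $2^k$ translates of this cube at the corners of a larger cube, with gaps $2^{k(j+1)/2}$, and list the copies one after another. The squared gap equals the total length, so the result is a ladder, and
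$$s_{j+1}=2s_j+2^{k(j+1)/2}.$$
For $k=2$ this gives $s_j=j2^j$, so $L_2(r)\ge cr^2/\log^2r$. For $k=3$ it gives $s_j\le4\cdot8^{j/2}$, so $L_k(r)\ge cr^2$ for all $k\ge3$.

**The planar upper bound.** It remains to show that a long ladder $z_1,\dots,z_n$ in the plane has diameter at least $c\sqrt n\log n$. Define
$$D(z)=\min_i\|z-z_i\|,\qquad F(z)=\min_i\big(i+4\|z-z_i\|^2\big).$$

*Step 1 ($F$ is flat near the ladder).* Let $i$ attain the minimum in $F(z)$, and let $i'$ attain it in $D(z)$. Then
$$4\|z-z_i\|^2\le4D^2+|i-i'|\le4D^2+\|z_i-z_{i'}\|^2\le6D^2+2\|z-z_i\|^2.$$
So $\|z-z_i\|\le\sqrt3D$, and $\|\nabla F\|\le14D$ almost everywhere. If $\|z-z_{i'}\|<1/3$, then $\|z_i-z_{i'}\|<(1+\sqrt3)/3<1$. This forces $i=i'$, and hence $F(z)\in[i',i'+1)$.

Call $I\subset[1,n+1)$ a *$j$-interval* if it is half-open, has integer endpoints and has length $4^j$. For $4^j\le n$, define $b_j\geq 0$ by
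$$b_j^2=4^{-j}\min_{j\text{-intervals }I}\ \mathrm{area}\{F\in I,\ D\le2^j\}.$$
The discs of radius $1/3$ show that $b_0^2\ge\pi/9$.

*Step 2 (each scale requires new area).* Let $I'=[a,a+4^{j+1})$ be a $(j+1)$-interval, and let $I=[a+4^j,a+2\cdot4^j)$. Let $\eta$ equal one on $I$, vanish outside $(a,a+3\cdot4^j)$, and be linear on the two remaining pieces. Let $\chi$ equal one on $[0,2^j]$, vanish beyond $2^{j+1}$, and be linear in between.

The function $u=\eta(F)\chi(D)$ is Lipschitz with compact support, and $\|u\|_{L^2}\ge2^jb_j$. It vanishes outside $\{F\in I',D\le2^{j+1}\}$. Almost everywhere,
$$\|\nabla u\|\le14\cdot4^{-j}D+2^{-j}\mathbf 1[D\ge2^j]\le15\cdot4^{-j}D.$$
The planar Sobolev inequality $\|u\|_{L^2}\le\|\nabla u\|_{L^1}$, valid for compactly supported Lipschitz functions, gives
$$\int_{\{F\in I',\ D\le2^{j+1}\}}\frac{D}{2^{j+1}}\ \ge\ \frac{4^jb_j}{30}=\frac{|I'|\,b_j}{120}. \tag{9}$$

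*Step 3 (summing the scales).* For $j<J$, every $J$-interval splits into $(j+1)$-intervals, so Equation (9) also holds when $I'$ is a $J$-interval. Moreover,
$$\sum_{j<J}\frac{D}{2^{j+1}}\mathbf 1[D\le2^{j+1}]\le2\cdot\mathbf 1[D\le2^J].$$
Summing Equation (9) over $j<J$ therefore gives
$$b_J^2\ge\frac1{240}\sum_{j<J}b_j.$$
Since $\sum_{j<J}(j+1)\ge(J+1)^2/4$ for $J\ge1$, induction yields $b_J\ge(J+1)/960$.

Take $J=\lfloor\log_4n\rfloor$, and suppose the ladder has diameter at most $r$. The set $\{D\le2^J\}$ lies in a disc of radius $r+2^J$, so $\sqrt\pi\,(r+2^J)\ge2^Jb_J$. For large $n$ this gives $r\ge c\sqrt n\log n$. Either $n\le r$ or $\log n\ge\log r$, and in both cases $n\le Cr^2/\log^2r$. □

### B.5 The ladder predictor (Theorem 4)

**Existence of the vote.** This is the asymptotic synchronization of Travers & Crutchfield (2011b), and we include a short proof. Choose $J$ so that the laws of the next $J$ words from distinct states are at total variation distance at least $2\alpha>0$. By the chain rule,
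$$\sum_{i\ge0}I(S_0;w_{iJ+1:(i+1)J}\mid w_{1:iJ})\le\log N.$$
Term $i$ is the expected divergence between the $J$-word law of $S_{iJ}$ and the conditional law of those words given $w_{1:iJ}$. Let the vote name the state whose law is nearest to this conditional law. An error requires total variation at least $\alpha$, so by Pinsker's inequality its probability tends to zero with $i$. Every starting state has positive stationary probability, so $T=iJ$ works for large $i$.

*Proof of Theorem 4.* Choose $B\ge16$ with
$$\Big(1+2\sum_{i\ge1}e^{i-Bi/8}\Big)^T\le1.3.$$
Bounded values of $n$ are covered by a constant predictor and a large $C$, so let $n$ be large.

*Step 1 (misreadings).* A stored point $v$ is decoded as $v'$ with probability at most $\exp(-\|v-v'\|^2/8\sigma^2)$. At each step, the register is therefore misread with probability at most $rne^{-2n}$. The register is read correctly with a counter error $i\neq0$ with probability at most $e^{-B|i|/8}$. Both bounds hold conditionally on the past and on all the words.

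*Step 2 (signed confidence).* Put $Z=j$ if the guess equals the true state, and $Z=1-j$ otherwise. A counter error $i$ changes $Z$ by at most $|i|$. Updating the guess by $\delta$ cannot decrease $Z$, because a correct guess stays correct. The three rules show that a correct vote sends $Z$ to $\min(Z+1,n)$, and that a wrong vote lowers $Z$ by at most one.

Consider a full block with no register error and with counter errors $i_1,\dots,i_T$. Let $\xi=1$ if $\Gamma$ is correct on the words of the block, and $\xi=-1$ otherwise. The value $Z'$ at the end of the block satisfies
$$e^{-Z'}\le e^{-Z}\,e^{|i_1|+\dots+|i_T|-\xi}+e^{-n}.$$
Given the past, $\mathbb Ee^{-\xi}\le e^{-1}+e/20<0.51$. Given also the words, the expectation of $e^{|i_1|+\dots+|i_T|}$ on the event of no register error is at most $1.3$. The product of these two bounds is less than $2/3$.

*Step 3 (recovery).* Put $t_0=(5n+1)T$, let $t>t_0$, and condition on the stored state and causal state at time $t-t_0$. Unless a register error occurs, these determine all later block boundaries, and at least $5n$ full blocks end by time $t$.

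Number the boundaries from zero. Let $V_l$ be $e^{-Z}$ at boundary $l$, multiplied by the indicator that no register error has occurred between $t-t_0$ and that boundary. Then $V_0\le e^n$, and Step 2 gives
$$\mathbb EV_{l+1}\le\tfrac23\mathbb EV_l+e^{-n}.$$
Hence $\mathbb EV_l\le4e^{-n}$ for $l\ge5n$. A wrong guess has $e^{-Z}\ge1$. A guess that is correct at the last boundary stays correct through the reading at time $t$, unless the register is misread. So the guess decoded from $h_t$ is wrong with probability at most
$$4e^{-n}+(t_0+1)rne^{-2n}\le Ce^{-n}.$$
This holds from every initial condition, and hence in the stationary regime. The read-out of Lemma 1 completes the proof, since $n\asymp L$. □

### B.6 Loss exponents (Theorem 1)

*Proof of (ii).* The set $\mathcal X$ contains a bi-Lipschitz image of $[0,1]^k$, so it contains $\sigma$ times a ladder of length $L_k(c/\sigma)$. Theorem 4 gives $\mathcal E(\sigma)\ge cL_k(c/\sigma)-C$.

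For the converse, apply Theorem 2 to any predictor. One of the finitely many covering maps $\Phi$ has a fixed fraction of the $\bar x_i$ in its image. Keep these points and renumber them in order, which preserves Equation (2). Write $\bar x_i=\Phi(u_i)$ and $\zeta_i=D\Phi(u_i)^\top\bar h_i$. Since $\|\bar h_i\|\le7$, Taylor's theorem gives a constant $C_0$ with
$$\langle\bar x_i-\bar x_j,\bar h_i\rangle\le\langle u_i-u_j,\zeta_i\rangle+\tfrac12C_0\|u_i-u_j\|^2.$$
Add the same inequality with $i$ and $j$ exchanged, and use $\langle a,b\rangle\le\|a+b\|^2/4$. This gives
$$\sigma^2|i-j|\le\big\langle u_i-u_j,\ \zeta_i-\zeta_j+C_0(u_i-u_j)\big\rangle\le\sigma^2\|z_i-z_j\|^2,\qquad z_i=\frac{\zeta_i+(C_0+1)u_i}{2\sigma}.$$
The $z_i$ form a ladder in $\mathbb R^k$ of diameter at most $C/\sigma$. Hence $\mathcal E(\sigma)\le CL_k(C/\sigma)+C$, and Theorem 3 gives the three rates. □

*Proof of (i).* Apply Equation (3) to the $N$ conditional laws of $x_t$ given $S_t$. With Equation (4) and Lemma 1, this gives $R\ge cQ(\Delta_N/2\sigma)$, which is the upper bound on the exponent.

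For the lower bound, store a guess at one of $N$ points at mutual distance at least $\Delta_N$, and decode to the nearest point. Update the guess by $\delta$ when this is defined, and redraw it uniformly otherwise.

Let $u$ be a synchronizing sequence. By strong connectivity, there is a $T$ such that every state allows a sequence of length $T$ that contains $u$. Suppose this sequence is emitted and all readings are exact. Either the guess follows defined transitions through the end of $u$, and is then correct, or it is redrawn, and is then correct with probability $1/N$. A correct guess stays correct.

Couple the noisy predictor with the one that reads exactly, until the first misreading. Over the last $j$ blocks this gives
$$P_{\rm e}\le(1-p_{\min}^T/N)^j+(jT+1)Ne^{-\Delta_N^2/8\sigma^2}.$$
Take $j=\lceil C\sigma^{-2}\rceil$ and apply Lemma 1. □

### B.7 General stationary processes (Proposition 1 and Corollary 1)

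*Proof of Proposition 1.* Let $\Pi^J$ be the conditional law of $w_{t+1:t+J}$ given the whole past, and fix $M\ge2$. For some $J$, the support of the law of $\Pi^J$ has at least $M$ points. Otherwise the consistent sequence $(\Pi^J)_J$, which is the causal state, would almost surely take fewer than $M$ values.

Choose $M$ support points, and $\alpha>0$ such that their total variation distances are at least $5\alpha$. Let $A_i$ be the event that $\Pi^J$ is within $\alpha$ of point $i$, and put $\kappa=\min_i\mathbb P(A_i)>0$.

Fix $h_t$ and the fresh randomness of the next $J-1$ steps. Running the predictor along each candidate word sequence and multiplying its output probabilities defines a law $\widehat\Pi$ on $\mathcal W^J$. The chain rule and stationarity give $\mathbb E\,\mathrm{KL}(\Pi^J\|\widehat\Pi)=JR$. By the inequalities of Pinsker and Markov, the two laws differ by more than $\alpha$ in total variation with probability at most $JR/(2\alpha^2)$.

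Outside this event, $A_i$ puts $\widehat\Pi$ within $2\alpha$ of point $i$, and these $M$ neighbourhoods are disjoint. The fresh randomness is independent of $h_t$ and the past words. So the laws of $h_t$ given $A_i$ and given $A_j$ have overlap at most $JR/(\alpha^2\kappa)$ for all $i\ne j$.

Equation (3) now yields $R\ge c_MQ(\Delta_M/2\sigma)$, with $c_M>0$ independent of $\sigma$ and the predictor. Thus $\limsup\sigma^2\mathcal E(\sigma)\le\Delta_M^2/8$. Compactness gives $\Delta_M\to0$ as $M\to\infty$, and the uniform read-out bounds $\mathcal E$ from below by a constant. □

*Proof of Corollary 1.* Suppose a stationary ergodic finite-alphabet process almost surely has finitely many causal states. These states then form a strongly connected machine with deterministic updates and distinct future laws, and this machine generates the process (Travers & Crutchfield, 2011c). It has $N\ge2$ states unless the process is i.i.d. Theorem 1 covers this case, and Proposition 1 covers the other. □

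### B.8 Code books and contraction (Corollary 2 and Proposition 2)

*Proof of Corollary 2.* The points $\bar x_i$ in Equation (2) are distinct, so $M\ge c\log(1/R)-C$. □

*Proof of Proposition 2.* Use the laws $\mathbb P_0,\mathbb P_1$ of Appendix B.2. Put $j=\lceil\log(2/\sigma)/\log(1/\rho)\rceil$ and $t=jK$. Fix a pair $y$ and a sequence $u$ of length $t$ that it allows. The event $\{Y_0=y,\ w_{1:t}=u\}$ has probability at least $\kappa p_{\min}^t$ under both laws.

Condition both systems on this event, and give them the same noise at times $0,\dots,t-1$. Their initial readings differ by at most two. By the contraction hypothesis, their stored states at time $t$ differ by at most $2\rho^j\le\sigma$. The two conditional laws of $h_t$ thus have overlap at least $2Q(1/2)>1/2$.

The true states at time $t$ are the two distinct members of one fixed pair. Equation (5) therefore gives $2P_{\rm e}\ge\frac12\kappa p_{\min}^t\ge c\sigma^C$, and Lemma 1 completes the proof. □
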